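# The Price of Open-Ended Search: Near-Tight Regret Bounds for Discovery over Finite Dynamic Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator-driven discovery optimises an expensive objective over a set of reachable designs, the support, which changes during the search. The regret bound for the Large Discovery Model (Yu et al., 2026) pays for the information gain of the whole design space. This can be linear in the budget $T$ even when every support is simple. We determine, up to logarithms, how far that term can be reduced.

We assume a known bounded kernel, a reward in the unit ball of its RKHS, and bounded observations. Each support has at most $N$ designs and effective dimension at most $D(u)$ at sample size $u$. Supports may be chosen adaptively and may overlap arbitrarily. If proposals remain available for $W$ rounds, some policy has expected cumulative regret $O(\Psi\sqrt{\log N}\log T)$ against the best design of each support, where

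$$
\Psi=\max\Big\{\max_{m\le T/W}G(m),\ \max_{m\le T}\min\{G(m),T/m\}\Big\},\qquad G(m)=\sqrt{mT\,D(T/m^2)}.
$$

We prove a lower bound of $\Psi/500$ whenever $D$ is twice the effective dimension of some set of $N-1$ designs under a normalised kernel. For $D(u)\asymp\min\{u,u^a\}$ and polynomially large $N$, changing supports cost only logarithmic factors if $a\ge1/2$. If $a<1/2$, the optimal average regret is $T^{-1/4}$ without recall and $T^{-(1-a)/(3-2a)}$ with full recall, up to logarithms. The policy comes from a minimax argument and is not claimed to be efficient.

## 1 Introduction

Bayesian optimisation traditionally starts from a domain fixed before the first experiment. Language models relax this requirement, since they can propose a new pool of molecules or a new parameterisation of a program after every observation. Each proposed domain is usually modest, while the collection of all domains that might be proposed is enormous.

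The Large Discovery Model (LDM) of Yu et al. (2026) formalises this process. At round $t$, a generator exposes a support $A_t\subseteq\mathcal X$, and a design is sampled from the generator's distribution tilted by an upper confidence bound (UCB). Their Theorem 1 bounds average regret by a discovery gap, a sampling shortfall, and a term of order $\sqrt{\beta_T\gamma_T/T}$. Here $\beta_T$ is the confidence parameter and $\gamma_T$ is the maximum information gain over all of $\mathcal X$.

The last term fails to vanish when the generator can keep producing unrelated designs, because $\gamma_T$ is then of order $T$. LDM is also motivated by the idea that each $A_t$ is easy to model, yet its bound gains nothing from this. Can the complexity of a single support replace that of the whole space?

The answer depends on whether the search may return to earlier proposals.

**Definition 1 (Recall window).** A policy has *window* $W$ if it always evaluates a design in $\bigcup_{t-W<s\le t}A_s$. It may use all past observations, whatever its window.

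Every tilted policy has $W=1$. Full recall corresponds to $W=T$.

This paper makes three contributions, all for a known bounded kernel, a reward of bounded RKHS norm, bounded observations and finite supports.

First, we bound expected regret using only the size and effective dimension of each support separately. The main difficulty is that supports may share directions in arbitrary ways and disappear before they can be explored.

Second, we prove a lower bound that matches up to logarithms, for every window and for supports modelled on any finite set of designs. For power-law effective dimension, the two bounds reveal a transition at $D(u)=\sqrt u$. Above it, changing supports leave the regret exponent unchanged. Below it, they worsen the exponent, and recall recovers part of the loss.

Third, we show that tilted UCB cannot achieve these rates. With a unit noise parameter and $\beta_t\ge1$, it can pay for the global information gain on supports of two designs, whatever the tilt.

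Section 2 gives the model and §3 the policy. The results are stated in §4, applied in §5 and compared with earlier work in §6. Proofs are in Appendix B.

## 2 Search over Dynamic Supports

Let $\mathcal X$ be countable, with kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$. The unknown reward is $R(x)=\langle w,\phi(x)\rangle$. Each round $t=1,\dots,T$ has three steps:

- The *generator* reveals a finite non-empty support $A_t$. It may be randomised, and may depend on $w$ and on all earlier supports, evaluations and observations.
- The *policy* selects a design $x_t$ permitted by its window.
- The *evaluator* returns a noisy observation $r_t$ of $R(x_t)$.

An *environment* consists of $w$, a generator and an evaluator. When a language model generates designs directly, $A_t$ can be taken to be its sampled pool. When it specifies a search region, $A_t$ is a grid on that region.

For a finite-rank positive semidefinite operator $X$, write $F(X)=\operatorname{tr}[X(I+X)^{-1}]$. The *effective dimension* of a finite set $A$ at sample size $u>0$ is

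$$
D_A(u)=\max_q F(u\Sigma_q),\qquad \Sigma_q=\sum_{x\in A}q(x)\phi(x)\phi(x)^\top,
$$

where $q$ ranges over probability vectors on $A$. We use the same notation for a set of vectors. Up to a logarithmic factor, $D_A(T)$ is the information gain of $A$ alone (Janz et al., 2026; Ma and Scarlett, 2026).

A *profile* is a non-decreasing function $D:(0,\infty)\to(0,\infty)$. A support $A$ is *$(N,D)$-admissible* if $|A|\le N$ and $D_A(u)\le D(u)$ for every $u$. Admissibility places no condition on how different supports relate to each other.

## 3 The Algorithm

The policy knows $k,N,D,T$ and $W$. It has two components.

### 3.1 The Block Policy

Fix a partition of the rounds into at most $2^J$ consecutive blocks, and suppose the support is constant within each block. Replace each observation $r_t\in[-1,1]$ by a sign $y_t$ with $\mathbb P(y_t=1\mid r_t)=(1+r_t)/2$. This preserves its conditional mean.

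A *pure environment* consists of a vector $w$ with $\|w\|\le1$ and a deterministic rule for choosing supports. The rule maps the history $(A_s,x_s,y_s)_{s<t}$ to an admissible support, which may change only between blocks. The *block policy* selects $x_t\in A_t$ so as to minimise the worst-case value of $\mathbb E\sum_t[\max_{A_t}R-R(x_t)]$ over pure environments. Appendix B.2 shows that a minimiser exists.

With blocks of one round, this policy handles arbitrary generators and has window $1$.

### 3.2 Replaying Earlier Supports

Recall lets the policy reduce the number of support changes that it faces.

**Algorithm 1 (Replay).** Set $n=\lceil T/2^J\rceil$. Divide the rounds into blocks of length $n$, the last possibly shorter.

1. Set $B_1=A_1$.
2. In each round of block $i$, store $A_t$ and evaluate the design that the block policy selects from $B_i$.
3. When block $i$ ends, draw one of its rounds $\tau_i$ uniformly and set $B_{i+1}=A_{\tau_i}$.

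A single copy of the block policy runs throughout, so information carries across blocks. Algorithm 1 needs a window of $2n$.

## 4 Theoretical Analyses

**Regret decomposition.** Let $R^\star=\sup_{\mathcal X}R$ and $R_t^\star=\max_{A_t}R$. Following Yu et al. (2026), write

$$
R^\star-R(x_t)=\underbrace{R^\star-R_t^\star}_{\text{discovery gap}}+\underbrace{R_t^\star-R(x_t)}_{\text{optimisation regret}}.
$$

As in that work, the discovery gap is measured along the realised run. We study

$$
\mathrm{Opt}_T=\mathbb E\sum_{t=1}^T\big(R_t^\star-R(x_t)\big).
$$

**Assumption 1 (Bounded model).** We have $\|w\|\le1$ and $\|\phi(x)\|\le1$ for all $x$. Each $r_t$ lies in $[-1,1]$ and has conditional mean $R(x_t)$, given $x_t$ and everything before it.

**Assumption 2 (Local complexity).** Every $A_t$ is $(N,D)$-admissible.

Put $\ell=1+\log N$ and $G(m)=\sqrt{mT\,D(T/m^2)}$. For integers $1\le W\le T$, define

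$$
\Psi=\max\Big\{\max_{1\le m\le T/W}G(m),\ \max_{1\le m\le T}\min\{G(m),T/m\}\Big\},\tag{1}
$$

with $m$ ranging over integers.

The main step concerns Thompson sampling, which draws $x_t$ from the posterior law of the best design in $A_t$.

**Lemma 1 (Thompson sampling on changing supports).** Fix a partition into at most $2^J$ blocks and a finitely supported prior on pure environments. Averaged over this prior, Thompson sampling satisfies

$$
\mathrm{Opt}_T\le6\sqrt\ell\,\sum_{j=0}^JG(2^j).\tag{2}
$$

The proof introduces noisy copies of $w$ with precisions $m=2,4,8,\dots$. A copy of precision $m$ carries at most $m/2$ nats about $w$, in any dimension. Once it is known, only about $D(T/m^2)$ directions of a support still need exploring. Large information costs are therefore paired with small dimensions.

**Proposition 1 (Block policy).** Under Assumptions 1 and 2, if the support is constant within each block, the block policy satisfies (2) in every environment.

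**Theorem 1 (Upper bound).** For all $1\le W\le T$, there is a policy with window $W$ such that, in every environment satisfying Assumptions 1 and 2,

$$
\boxed{\ \frac1T\,\mathbb E\sum_{t=1}^T\big(R^\star-R(x_t)\big)\le\underbrace{\frac1T\,\mathbb E\sum_{t=1}^T(R^\star-R_t^\star)}_{\text{discovery gap}}+\underbrace{18\sqrt\ell\,\log_2(8T)\,\frac{\Psi}{T}}_{\text{local optimisation}}.\ }
$$

**Theorem 2 (Lower bound).** Let $S$ be any finite subset of the unit ball of a Hilbert space that contains a unit vector. Set $N=|S|+1$ and $D=2D_S$. There is a countable design space with a kernel for which the following holds. For all $1\le W\le T$ and every policy with window $W$, some environment satisfying Assumptions 1 and 2 has

$$
\mathrm{Opt}_T\ge\Psi/500.
$$

Its supports are fixed in advance and may be disclosed to the policy.

**Corollary 1 (Power-law profiles).** Fix $a\in[0,1]$ and suppose $D(u)\asymp\min\{u,u^a\}$ for $0<u\le T$. If $a\ge1/2$, then $\Psi/T\asymp T^{-(1-a)/2}$ for every $W$. If $a<1/2$, then

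$$
\frac\Psi T\asymp
\begin{cases}
T^{-1/4},&W\le\sqrt T,\\
T^{-a/2}\,W^{a-1/2},&\sqrt T\le W\le T^{(2-a)/(3-2a)},\\
T^{-(1-a)/(3-2a)},&W\ge T^{(2-a)/(3-2a)}.
\end{cases}
$$

Each part of (1) describes a strategy for the generator. The term $G(1)$ is the rate for one fixed support. More generally, $G(m)$ is the cost of facing $m$ unrelated supports that share the norm budget equally. If each lasts much longer than the window, recall is of little use, which gives the first maximum. The generator can also defeat recall by making each support better than the last. Bounded rewards then limit each improvement to order $1/m$, which gives the cap $T/m$. Theorem 1 shows that adaptivity and overlap between supports add only logarithmic factors to these strategies.

With recall, individual terms of $\mathrm{Opt}_T$ can be negative. For $W=T$, the bound does not depend on this cancellation. Appendix B.3 proves it, up to a constant factor, for the sum of positive parts.

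## 5 Case Studies

### 5.1 Parameterised Search Regions

On $[0,1]^d$, the maximum effective dimension at sample size $u\ge1$ is of order $u^{d/(2\nu+d)}$ for the Matérn-$\nu$ kernel. For the squared exponential kernel it is polylogarithmic in $u$ (Janz et al., 2026, Table 1).

These rates hold for $u\le T$ on a grid $S$ of size polynomial in $T$. Both feature maps are Hölder continuous, so such a grid can approximate every feature to within $1/T$. The properties of $F$ listed in Appendix B then bound the cube's effective dimension by $2D_S(u)+2u/T^2$.

For supports with these profiles and of polynomial size, Theorems 1 and 2 give the following minimax values of $\mathrm{Opt}_T/T$, up to logarithms. The known fixed-support rate is included for comparison.

| Local profile | Fixed support | Changing, $W\le\sqrt T$ | Changing, $W=T$ |
|---|---|---|---|
| Squared exponential | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/3}$ |
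| Matérn, $d<2\nu$ | $T^{-\nu/(2\nu+d)}$ | $T^{-1/4}$ | $T^{-2\nu/(6\nu+d)}$ |
| Matérn, $d\ge2\nu$ | $T^{-\nu/(2\nu+d)}$ | $T^{-\nu/(2\nu+d)}$ | $T^{-\nu/(2\nu+d)}$ |

For example, with Matérn-$5/2$ regions of dimension at least five, the generator may move the region in every round without changing the optimal exponent.

### 5.2 Directly Generated Pools

Any pool of $N$ designs has effective dimension at most $\min\{u,N\}$, and $N-1$ orthonormal vectors attain this order. For $2\le N\le T$, formula (1) becomes

$$
\Psi/T\asymp\max\Big\{(N/T)^{1/3},\ \min\big\{(N/T)^{1/4},\ (N/W)^{1/2}\big\}\Big\}.
$$

At $W=1$, this agrees with the lower bound of Abe and Long (1999). Recall starts to help at $W\asymp\sqrt{NT}$ and has its full effect at $W\asymp N^{1/3}T^{2/3}$.

### 5.3 The Acquisition-Tilted Policy

Tilted UCB samples $x_t$ with probability proportional to

$$
p_t(x)\exp\big\{\eta_t\big(\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x)\big)\big\}.
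$$

Here $p_t$ is the generator's distribution on $A_t$, and $\mu_t,\sigma_t$ are the Gaussian-process posterior mean and standard deviation. We take prior mean zero and noise parameter one.

**Proposition 2 (Tilted UCB pays for the whole space).** Let $T\ge56$ and $32\le K\le T$. There is a space of $K+1$ designs and an environment satisfying Assumption 1 with these properties:

- Every support has two designs, and $p_t$ gives probability $1/2$ to the global maximiser.
- The confidence bounds are valid whenever $\beta_t\ge1$.
- For all history-dependent choices of $\eta_t\ge0$ and $\beta_t\ge1$, tilted UCB has

$$
\mathrm{Opt}_T\ge\frac{\sqrt{KT}}{14}\ge\frac1{14}\sqrt{\frac{T\gamma_T}{\log(1+T)}}.
$$

Thus a sharper analysis of this policy cannot remove the global information gain. For $K=T$ its regret is linear. Theorem 1 guarantees $O(T^{3/4}\log T)$ on all supports of two designs, even without recall.

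## 6 Related Work

### 6.1 Kernel and Contextual Bandits

Information-gain bounds originate with Srinivas et al. (2010), and Valko et al. (2013) obtain $\widetilde O(\sqrt{T\gamma_T})$. Ma and Scarlett (2026) prove a nearly matching lower bound for general kernels on a fixed domain. We use their hard functions, built from a regularised D-optimal design, inside each block of Theorem 2.

Abe and Long (1999) obtain dimension-free bounds of order $T^{3/4}$ for a fixed number of actions. The closest upper bounds that we know use online regression (Foster and Rakhlin, 2020; Foster et al., 2020). If each action set spans $r$ dimensions, combining these with gradient descent gives $\widetilde O(\sqrt r\,T^{3/4})$. That exponent exceeds $3/4$ once $r$ grows polynomially in $T$. For polynomially large supports, Theorem 1 retains $3/4$ for every $a\le1/2$ and attains the fixed-support exponent beyond it. Jin (2026) treats adaptive action sets in finite ambient dimension.

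### 6.2 Information-Theoretic Analysis

Lemma 1 builds on the information-ratio method of Russo and Van Roy (2016), its compressed form (Dong and Van Roy, 2018) and its contextual form (Neu et al., 2022). Gouverneur et al. (2024) chain over quantisations of the optimal action in a fixed set. We chain over Gaussian observations of the parameter and use a different effective dimension at each level.

Conditioning on a Gaussian observation to reduce covariance at small information cost appears in El Alaoui and Montanari (2022). Passing from Bayesian to worst-case regret follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019).

### 6.3 Growing Sets of Designs

Bandits with arriving arms compete with the best arm seen so far, and sublinear regret requires conditions on the arrivals (Ghalme et al., 2021; Zheng et al., 2026). Our comparator is the best design in the current support, as in LDM. The balance between $T/m$ and $G(m)$ resembles the block arguments of Besbes et al. (2014) for drifting rewards. Here the reward is fixed and the support may change in every round.

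## 7 Conclusion, Limitations, and Outlook

Under Assumptions 1 and 2, the global information gain in the LDM bound can be replaced by the local quantity $\Psi$. Doing so requires a different policy. For every profile covered by Theorem 2, any further improvement is limited to a factor $O(\sqrt{\log N}\log T)$.

The results concern expected average regret, and the lower bounds make no claim about the best design evaluated. The policy needs a known kernel and profile, and its existence is proved non-constructively. The lower bound is a worst case over design spaces with a given profile, so a particular space may be easier. Natural next steps are an efficient policy with the same rates and an extension to kernels learned during the search.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $A_t,\ R_t^\star$ | Support at round $t$ and its best reward |
| $N,\ \ell$ | Bound on support size, and $1+\log N$ |
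| $D_A,\ D$ | Effective dimension of $A$, and the profile bounding it |
| $W$ | Recall window |
| $G,\ \Psi$ | Rate functions in (1) |
| $I(\cdot\,;\cdot\mid\cdot)$ | Conditional mutual information, in nats |

## Appendix B Detailed Proofs

Inversion reverses the positive semidefinite order. Hence $F$ is monotone and $F(X+Y)\le F(X)+F(Y)$. Also $F(X)\le\min\{\operatorname{tr}X,\operatorname{rank}X\}$. Since $D$ is non-decreasing,

$$
G(cm)\le\sqrt c\,G(m)\qquad\text{for }c\ge1.\tag{3}
$$

### B.1 Proof of Lemma 1

Only finitely many designs and values of $w$ can occur, so we work in the finite-dimensional space that they span.

Let $\mathcal F_t$ be generated by $A_1,x_1,y_1,\dots,A_t$. Let $x_t^\star$ maximise $R$ on $A_t$, with a fixed tie-breaking order. Write $q_t$ for its conditional law given $\mathcal F_t$, and put $\Sigma_t=\Sigma_{q_t}$. Thompson sampling draws $x_t\sim q_t$ using fresh randomness.

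**Step 1: a chain of posterior means.** Let $g_1,\dots,g_J$ be standard Gaussian vectors, independent of each other, of the environment and of the interaction. Put $Z_j=w+2^{-j/2}g_j$ and

$$
\mathcal G_{t,j}=\sigma(\mathcal F_t,Z_1,\dots,Z_j)\quad(0\le j\le J),\qquad \mathcal G_{t,J+1}=\sigma(\mathcal G_{t,J},x_t^\star).
$$

Define $w_{t,j}=\mathbb E[w\mid\mathcal G_{t,j}]$ and $\delta_{t,j}=w_{t,j+1}-w_{t,j}$.

Given $\mathcal F_t$, the design $x_t$ is independent of $(w,g_1,\dots,g_J)$ and has the law of $x_t^\star$. Therefore $\mathbb ER(x_t)=\mathbb E\langle\phi(x_t^\star),w_{t,0}\rangle$. Since $x_t^\star$ is $\mathcal G_{t,J+1}$-measurable, $\mathbb ER_t^\star=\mathbb E\langle\phi(x_t^\star),w_{t,J+1}\rangle$. Thus

$$
\mathrm{Opt}_T=\sum_{j=0}^J\sum_{t=1}^T\mathbb E\langle\phi(x_t^\star),\delta_{t,j}\rangle.\tag{4}
$$

Fix $j$, and write $m=2^j$ and $\delta_t=\delta_{t,j}$.

**Step 2: the information in one level.** We claim that

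$$
\sum_{t=1}^T\mathbb E[\delta_t^\top\Sigma_t\delta_t]\le2m\ell.\tag{5}
$$

Let $U_t=Z_{j+1}$ if $j<J$, and $U_t=x_t^\star$ if $j=J$. By the conditional independence above, $\mathbb E[y_t\mid\mathcal G_{t,i},x_t]=\langle\phi(x_t),w_{t,i}\rangle$ for every $i$. By Pinsker's inequality, two laws on $\{-1,1\}$ with means $b,b'$ have relative entropy at least $(b-b')^2/2$. Hence

$$
\mathbb E[\delta_t^\top\Sigma_t\delta_t]=\mathbb E\langle\phi(x_t),\delta_t\rangle^2\le2I(y_t;U_t\mid\mathcal G_{t,j},x_t).
$$

Suppose $j<J$, and let $H$ be the complete history. By the chain rule, the information terms sum to at most

$$
I(H;Z_{j+1}\mid Z_1,\dots,Z_j)\le I(H,Z_1,\dots,Z_j,w\,;Z_{j+1})=I(w;Z_{j+1}).
$$

Comparing the law of $Z_{j+1}$ given $w$ with the centred Gaussian of the same covariance gives $I(w;Z_{j+1})\le2^{j}\,\mathbb E\|w\|^2\le m$.

Suppose $j=J$. Within a block, $x_t^\star$ is constant and lies in a known set of at most $N$ designs. By the chain rule, that block's information terms sum to at most $\log N$. There are at most $m$ blocks. This proves (5) in both cases.

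**Step 3: the size of one level.** For any $\mathcal F_t$-measurable vectors $(v_x)_{x\in A_t}$ of norm at most one, we claim that

$$
\mathbb E\max_{x\in A_t}\langle v_x,\delta_t\rangle^2\le16\ell/m.\tag{6}
$$

For $j=0$, this follows from $\|\delta_t\|\le2$. For $j\ge1$, the vector $Z_j$ is $\mathcal G_{t,j}$-measurable, so

$$
\delta_t=m^{-1/2}\big(\mathbb E[g_j\mid\mathcal G_{t,j}]-\mathbb E[g_j\mid\mathcal G_{t,j+1}]\big).
$$

The triangle inequality and conditional Jensen inequality bound the left side of (6) by $(4/m)\,\mathbb E\max_x\langle v_x,g_j\rangle^2$. As $g_j$ is independent of $\mathcal F_t$, we have $\mathbb E[e^{\langle v_x,g_j\rangle^2/4}\mid\mathcal F_t]\le\sqrt2$. Jensen's inequality then gives

$$
\mathbb E\max_x\langle v_x,g_j\rangle^2\le4\log(\sqrt2N)\le4\ell,
$$

which proves (6).

**Step 4: combining the estimates.** Put $u=T/m^2$ and $Q_t=(I+u\Sigma_t)^{-1}$. Split the feature as

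$$
\phi(x_t^\star)=u\Sigma_tQ_t\phi(x_t^\star)+Q_t\phi(x_t^\star).
$$

Its conditional second moment is $\Sigma_t$, so admissibility gives

$$
\mathbb E\big[\|u\Sigma_t^{1/2}Q_t\phi(x_t^\star)\|^2\mid\mathcal F_t\big]=\operatorname{tr}[(u\Sigma_tQ_t)^2]\le D(u),
$$

$$
\mathbb E\big[\|Q_t\phi(x_t^\star)\|^2\mid\mathcal F_t\big]=\operatorname{tr}[\Sigma_tQ_t^2]\le D(u)/u.
$$

Apply Cauchy–Schwarz to each part. For the second part, use (6) with $v_x=Q_t\phi(x)/\|Q_t\phi(x)\|$, taking $v_x=0$ if $\phi(x)=0$. This yields

$$
\mathbb E\langle\phi(x_t^\star),\delta_t\rangle\le\sqrt{D(u)\,\mathbb E[\delta_t^\top\Sigma_t\delta_t]}+4\sqrt{\frac{\ell D(u)}{um}}.
$$

Summing over $t$, and using Cauchy–Schwarz with (5),

$$
\sum_t\mathbb E\langle\phi(x_t^\star),\delta_t\rangle\le(\sqrt2+4)\sqrt{\ell\,mT\,D(u)}\le6\sqrt\ell\,G(m).
$$

Substitution into (4) proves the lemma. ∎

### B.2 Proof of Proposition 1

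We use the following case of Fan's (1953) theorem. Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be convex. If $f:\mathcal P\times\mathcal Q\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal P}\sup_{\mathcal Q}f=\sup_{\mathcal Q}\min_{\mathcal P}f$.

Represent a policy $\pi$ by the products

$$
\rho(A_1,x_1,y_1,\dots,A_t,x_t)=\prod_{s\le t}\pi(x_s\mid A_1,x_1,y_1,\dots,A_s).
$$

These arrays are exactly the $[0,1]$-valued solutions of $\rho(\varnothing)=1$ and

$$
\sum_{x_t\in A_t}\rho(\dots,x_{t-1},y_{t-1},A_t,x_t)=\rho(\dots,x_{t-1}).
$$

They form a convex set $\mathcal P$ that is compact in the product topology. A pure environment reaches finitely many histories, so its regret is a linear function of finitely many coordinates of $\rho$.

Let $\mathcal Q$ be the set of finitely supported priors on pure environments. Lemma 1 bounds $\sup_{\mathcal Q}\min_{\mathcal P}$ by the right side of (2). By Fan's theorem, the block policy exists and satisfies (2) in every pure environment.

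Now run it in a general environment. The law of $(A_t,x_t,y_t)_{t\le T}$ factorises into the conditional laws of $A_t$ given the earlier triples, the policy, and the probabilities $(1+y_tR(x_t))/2$. Draw in advance one support for each of the countably many histories, using the first of these factors. This expresses the law as a mixture of runs in pure environments with the same $w$. Averaging proves (2). ∎

### B.3 Proof of Theorem 1

**The cost of replay.** Suppose Algorithm 1 has $M\le2^J$ blocks, the last of length $n'\le n$. Let $V_i=\max_{B_i}R$, and let $i(t)$ be the block containing $t$. For $i<M$, the uniform choice of $\tau_i$ gives

$$
\sum_{t:\,i(t)=i}\mathbb ER_t^\star=n\,\mathbb EV_{i+1}.
$$

Telescoping, and using $|R|\le1$,

$$
\sum_t\mathbb E[R_t^\star-V_{i(t)}]=(n-n')\,\mathbb E[V_M-V_1]+\sum_{t:\,i(t)=M}\mathbb E[R_t^\star-V_1]\le2n.
$$

The sets $B_i$ are admissible, so Proposition 1 bounds $\sum_t\mathbb E[V_{i(t)}-R(x_t)]$. Consequently,

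$$
\mathrm{Opt}_T\le2n+6\sqrt\ell\sum_{j=0}^JG(2^j).\tag{7}
$$

**The choice of $J$.** Put $L=\min\{W,\Psi\}$. Then $G(m)\le\Psi$ for $m=1$ and for every integer $m\le T$ with $m<T/L$. If $m=1$ or $L=W$, this follows from the first maximum in (1). Otherwise $T/m>\Psi$, and it follows from the second.

If $L\ge2$, run Algorithm 1 with the least $J$ such that $2^J\ge4T/L$. Then $n\le\lceil L/4\rceil\le L/2$. So the window is respected, and $2n\le\Psi$.

If $L<2$, run the block policy directly on the supports $A_t$, with blocks of one round and $J=\lceil\log_2T\rceil$. It has window $1$ and satisfies (7) without the term $2n$.

In both cases $2^J<\min\{4T,8T/L\}$. By (3), for every $j\le J$,

$$
G(2^j)\le\sqrt8\,G\big(2^{\max\{j-3,0\}}\big)\le\sqrt8\,\Psi.
$$

Since $J+1\le\log_2(8T)$,

$$
\mathrm{Opt}_T\le\Psi+6\sqrt{8\ell}\,\log_2(8T)\,\Psi\le18\sqrt\ell\,\log_2(8T)\,\Psi.\qquad∎
$$

**Positive parts under full recall.** For $W=T$, use $B_{i+1}=A_{\tau_i}\cup\{x_{\tau_i}\}$ in Algorithm 1. This set is $(N+1,2D)$-admissible by subadditivity of $F$, so we use the block policy for those parameters. Now $V_{i+1}-R(x_{\tau_i})=(R^\star_{\tau_i}-R(x_{\tau_i}))_+$. Hence, for $i<M$,

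$$
\sum_{t:\,i(t)=i}\mathbb E(R_t^\star-R(x_t))_+=n\,\mathbb E[V_{i+1}-V_i]+\sum_{t:\,i(t)=i}\mathbb E[V_i-R(x_t)].
$$

The first terms telescope to at most $2n$, and the last block contributes at most $2n$. The sum of positive parts is therefore at most twice the right side of (7). When $L<2$, no replay is used and all terms are already non-negative.

### B.4 Proof of Theorem 2

Fix an integer $1\le m\le T$ and put $u=T/m^2$.

**Step 1: the design space.** Take $m$ mutually orthogonal copies of the span of $S$, and a unit vector $e_0$ orthogonal to them. Write $s^{(j)}$ for the copy of $s$ in the $j$th space. For $j\le m$ and $s\in S\cup\{0\}$, create a design $(j,s)$ with feature

$$
\phi(j,s)=\tfrac1{\sqrt2}\big(\tfrac jm\,e_0+s^{(j)}\big).
$$

The full design space is the disjoint union of these constructions over all $m\ge1$, placed in orthogonal subspaces.

Divide the rounds into $m$ consecutive blocks of lengths $n_j\le\lceil T/m\rceil\le2T/m$. During block $j$, the support is $\{j\}\times(S\cup\{0\})$. We have

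$$
\phi(j,s)\phi(j,s)^\top\preceq e_0e_0^\top+s^{(j)}s^{(j)\top}.
$$

So at any sample size $u'$, this support has effective dimension at most $u'/(1+u')+D_S(u')$. This is at most $2D_S(u')$ because $S$ contains a unit vector. The supports are therefore admissible.

**Step 2: hard functions on one support.** This step follows Ma and Scarlett (2026). Let $q$ maximise $\log\det(I+u\Sigma_q)$ over probability vectors on $S$. Put $Q=(I+u\Sigma_q)^{-1}$ and $\Lambda=F(u\Sigma_q)$.

The partial derivatives of the objective are $u\,s^\top Qs$, and their $q$-average is $\Lambda$. First-order optimality gives

$$
u\,s^\top Qs\le\Lambda\quad\text{for all }s\in S,\qquad\text{with equality when }q(s)>0.\tag{8}
$$

For any other probability vector $q'$,

$$
F(u\Sigma_{q'})\le F(u\Sigma_{q'}+u\Sigma_q)\le\operatorname{tr}[(u\Sigma_{q'}+u\Sigma_q)Q]\le2\Lambda.
$$

Thus $D(u)/4\le\Lambda\le u$. Define $\Delta_0=\frac1{10}\sqrt{m\Lambda/T}$, so that

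$$
G(m)/(20T)\le\Delta_0\le1/10.
$$

Fix $0<\Delta\le\Delta_0$. Draw $z\sim q$ and an independent uniform sign $\varepsilon$, and set $h=\varepsilon\Delta uQz/\Lambda$. For every $s\in S\cup\{0\}$,

$$
\langle h,z\rangle=\varepsilon\Delta,\qquad|\langle h,s\rangle|\le\Delta,\qquad\mathbb E\langle h,s\rangle^2\le\frac{\Delta^2}\Lambda,\qquad\|h\|^2\le\frac{\Delta^2u}\Lambda\le\frac1{100m}.\tag{9}
$$

All four statements use (8). The second also uses Cauchy–Schwarz, the third uses $Q(u\Sigma_q)Q\preceq Q$, and the fourth uses $Q^2\preceq Q$.

**Step 3: the reward.** Let $h_1,\dots,h_m$ be independent copies of $h$, and put

$$
w=\sqrt2\Big(\tfrac14e_0+\sum_jh_j^{(j)}\Big).
$$

Then $\|w\|^2\le2(1/16+1/100)<1$, and

$$
R(j,s)=b_j+\langle h_j,s\rangle,\qquad b_j=\frac j{4m}.
$$

These rewards lie in $[-1/2,1/2]$. Observations are signs with mean $R(x_t)$.

During block $j$, the design $(j,0)$ has reward $b_j$. With probability $1/2$, some design in the support has reward $b_j+\Delta$. Hence

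$$
\mathbb ER_t^\star\ge b_j+\Delta/2.\tag{10}
$$

**Step 4: what the policy gains within a block.** For $t$ in block $j$, let $s_t=s$ if $x_t=(j,s)$. Let $s_t=0$ if $x_t$ comes from an earlier block.

Condition on $h_1,\dots,h_{j-1}$ and on the history before block $j$. These are independent of $h_j$. Let $P_h$ be the law of the block's trajectory when $h_j=h$, and let $P_0$ be its law when $h_j$ is replaced by zero.

For sign variables with means $b,b'\in[-1/2,1/2]$, the relative entropy is at most the $\chi^2$-divergence, which is $(b-b')^2/(1-b'^2)\le\frac43(b-b')^2$. The chain rule and (9) give

$$
\mathbb E_h\mathrm{KL}(P_0\|P_h)\le\frac43\,\mathbb E_{P_0}\sum_t\mathbb E_h\langle h,s_t\rangle^2\le\frac{4n_j\Delta^2}{3\Lambda}\le\frac2{75}.
$$

By the Pinsker and Jensen inequalities, $\mathbb E_h\mathrm{TV}(P_0,P_h)\le1/\sqrt{75}<1/8$.

The sum $\sum_t\langle h,s_t\rangle$ lies in $[-n_j\Delta,n_j\Delta]$. Its expectation under $P_0$ averages to zero over $h$, since $h$ is symmetric. Therefore

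$$
\mathbb E\sum_{t\in\text{block }j}\langle h_j,s_t\rangle\le2n_j\Delta\cdot\frac18=\frac{n_j\Delta}4.\tag{11}
$$

**Step 5: what the policy gains from recall.** We make two choices of parameters.

First take any $m\le T$ and $\Delta=\min\{\Delta_0,1/(4m)\}$. During block $j$, every earlier design has reward at most $b_{j-1}+\Delta\le b_j$. So $R(x_t)\le b_j+\langle h_j,s_t\rangle$, whatever the window. By (10) and (11), on average over $w$,

$$
\mathrm{Opt}_T\ge\frac{T\Delta}4\ge\frac1{80}\min\{G(m),T/m\}.
$$

Next let $m\le T/W$. Use the construction with $m'=\lceil m/8\rceil$ blocks and with $\Delta$ equal to its $\Delta_0$. Earlier designs have reward at most $b_j+\Delta$. They are available only during the first $W-1$ rounds of blocks $2,\dots,m'$. Their total excess over $b_j$ is at most $(m'-1)(W-1)\Delta\le T\Delta/8$. By (10), (11) and (3), on average over $w$,

$$
\mathrm{Opt}_T\ge\frac{T\Delta}8\ge\frac{G(m')}{160}\ge\frac{G(m)}{160\sqrt8}\ge\frac{G(m)}{500}.
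$$

Choose the case and the value of $m$ that attain (1). Some realisation of $w$ has regret at least the average. ∎

### B.5 Proof of Corollary 1

For $m\le\sqrt T$ we have $G(m)\asymp m^{1/2-a}T^{(1+a)/2}$. For $m\ge\sqrt T$ we have $G(m)\asymp T/\sqrt m$.

If $a\ge1/2$, these expressions are non-increasing in $m$, so $\Psi\asymp G(1)$.

If $a<1/2$, they peak at $m=\sqrt T$ with value $T^{3/4}$. The first maximum in (1) is therefore of order $T^{3/4}$ for $W\le\sqrt T$, and of order $T^{1-a/2}W^{a-1/2}$ otherwise. The second maximum is attained, up to constants, where $G(m)\asymp T/m$. This occurs at $m\asymp T^{(1-a)/(3-2a)}$ and gives $T^{(2-a)/(3-2a)}$. Taking the larger of the two and dividing by $T$ proves the claim. ∎

### B.6 Proof of Proposition 2

Give $x^\star,z_1,\dots,z_K$ orthonormal features, and put $n=\lceil T/K\rceil$. At round $t$, let $p_t$ be uniform on $\{x^\star,z_{\lceil t/n\rceil}\}$. Set $R(z_i)=0$ and $R(x^\star)=\Delta=1/(2\sqrt{1+n})$. Observations are noiseless.

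After $c$ evaluations of $x$, its posterior has mean $cR(x)/(1+c)$ and standard deviation $(1+c)^{-1/2}$. The error $R(x)/(1+c)$ is at most the standard deviation, so the confidence bounds are valid.

The current $z_i$ has been evaluated fewer than $n$ times, so its UCB is at least $2\Delta\sqrt{\beta_t}$. Once $x^\star$ has been evaluated $4n+3$ times, its UCB is at most $\Delta+\Delta\sqrt{\beta_t}\le2\Delta\sqrt{\beta_t}$. From then on, every non-negative tilt selects $x^\star$ with conditional probability at most $1/2$.

The expected number of evaluations of $x^\star$ is therefore at most

$$
4n+3+T/2\le T/8+7+T/2\le3T/4.
$$

Since $1+n\le3T/K$,

$$
\mathrm{Opt}_T\ge\frac{T\Delta}4\ge\frac{\sqrt{KT}}{8\sqrt3}\ge\frac{\sqrt{KT}}{14}.
$$

Finally, the Gram matrix $\mathbf K$ of any $T$ evaluations has rank at most $K+1$ and eigenvalues at most $T$. Hence $\gamma_T=\max\frac12\log\det(I+\mathbf K)\le K\log(1+T)$, which gives the second inequality. ∎
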